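\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\hf}{\widehat f}
\newcommand{\bnab}{\overline{\nabla}}
\DeclareMathOperator{\qua}{quad}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Spherical Growth and Dimension of Solution Sets\\ via Quadratic Bundles}
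\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. The smallest eigenvalue of the forms in the quadratic bundle of a prox-regular function is known to govern variational convexity and tilt stability. We determine what the other eigenvalues govern. The least value of the $(k+1)$st eigenvalue over the bundle, when positive, is the exact modulus of a growth condition that bounds the size of essential $k$-spheres among nearly optimal points. For $k=0$ this is a uniform quadratic growth condition. Consequently, if no form in the bundle has more than $k$ nonpositive eigenvalues, then the nearby local minimizers form a set of covering dimension at most $k$. For $k=1$, the components of the optimal set are trees of bounded turning. In contrast with the smooth case, the Hausdorff dimension can be arbitrarily close to $n$ already for $k=1$, but it is at most $k$ at the reference point when the bundle is positive-semidefinite. Subdifferential continuity is not assumed.\\[1ex]
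{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 90C31, 54F45}

\section{Introduction}

{\em Quadratic bundles} were introduced by Rockafellar \cite{roc} as primal-dual substitutes for Hessians of convex functions, and they were extended to prox-regular functions in \cite{gtd,roc24}. Khanh, Mordukhovich, Phat, and Viet \cite{kmpv} proved that uniform positive-definiteness of the bundle characterizes strong variational convexity, as well as {\em tilt stability} of local minimizers in the sense of Poliquin and Rockafellar \cite{tilt}. Closely related modulus formulas are due to Gfrerer \cite{gfr} and Rockafellar \cite{roc24}. Later work applies quadratic bundles to global convexity \cite{phat} and to the Aubin property of KKT mappings \cite{go}. A topological criterion for strong metric regularity of definable subdifferentials is given in \cite{om}.

The test in \cite{kmpv} uses only the {\em smallest eigenvalue} of each form. It gives no information once a single form fails to be positive-definite, which happens at every nonisolated minimizer. This raises the following question.
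\begin{quote}
{\em If every form in the quadratic bundle has at most $k$ nonpositive eigenvalues, what remains of tilt stability, and how large can the set of minimizers be?}
\end{quote}
For a ${\cal C}^2$ function, the implicit function theorem places the nearby minimizers on a smooth manifold of dimension at most $k$. No such argument is available for bundles. Their forms need not share a subspace of positivity, and the condition on the eigenvalues is not preserved by convex combinations. We show, in fact, that the manifold need not exist.

The answer is stated in terms of the {\em spherical radius} $\rad_k X$, which measures the largest essential $k$-sphere in a set $X$. It equals half of the diameter for $k=0$, and it equals the $(k+1)$st longest semiaxis when $X$ is an ellipsoid. Our main result, Theorem~\ref{main}, says that the $(k+1)$st eigenvalue is bounded below by $s>0$ on the bundle if and only if, up to an arbitrarily small change of $s$, the sets of $\eta$-optimal points of all small convex tilts of the function satisfy $\rad_k\le\sqrt{2\eta/s}$. Thus every eigenvalue receives a {\em pointbased} variational meaning with an {\em exact modulus}. From this we derive a counterpart of tilt stability modulo dimension $k$ and a description of the topological and metric size of sets of local minimizers. To our knowledge, the dimension results are new even for functions of class ${\cal C}^{1,1}$.

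Several ideas come from elsewhere. The reduction to Hessian bundles of {\em Moreau envelopes} is that of \cite{pr,gtd,kmpv}. That a bound on Morse indices restricts the topology of sublevel sets goes back to Andreotti and Frankel \cite{af}. Gromov \cite{gr1,gr2} developed this principle for partially convex domains, together with estimates on the filling of cycles. The spherical radius is a hereditary version of the hypersphericity of Gromov and Lawson \cite{gl}. Inequalities on individual Hessian eigenvalues of nonsmooth functions are studied by Harvey and Lawson \cite{hl}. Morse theory was applied to Hessian inclusions by \v Sver\'ak \cite{sv} and, for ${\cal C}^{1,1}$ functions, by Guerra and Tione \cite{gt}, who proved that a uniformly positive Hessian determinant forces a constant index. Here no sign or nondegeneracy condition is placed on the determinant.

Section~\ref{s2} collects the background and introduces the spherical radius. Section~\ref{s3} relates the eigenvalues of quadratic bundles to Moreau envelopes. The characterization of spherical growth is proved in Section~\ref{s4}, and Section~\ref{s5} applies it to tilt stability and to sets of minimizers. Section~\ref{s6} lists the questions left open.

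\section{Preliminaries from Variational Analysis and Topology}\label{s2}

We follow the notation of \cite{rw}. Open and closed balls in $\R^n$ are denoted by $B(x,\rho)$ and $\B(x,\rho)$, and $S^k$ is the unit sphere of $\R^{k+1}$. The distance and indicator functions of a set $C$ are $d_C$ and $\delta_C$. Throughout, $k\in\{0,\ldots,n-1\}$, the function $f\colon\R^n\to\R\cup\{\infty\}$ is proper and lower semicontinuous (l.s.c.), and $\partial f$ is its limiting subdifferential. A function $h$ is {\em $r$-weakly convex} if $h+\frac r2\|\cdot\|^2$ is convex. We use the description of prox-regularity from \cite{varprox}; see also \cite[Definition~2.2]{kmpv}.

\begin{Definition}
The function $f$ is {\em prox-regular} at $\ox$ for $\bar v\in\partial f(\ox)$ with level $r\ge0$ if there are an l.s.c.\ $r$-weakly convex function $\hf$, neighborhoods $U$ of $\ox$ and $V$ of $\bar v$, and $\ve>0$ such that $\hf\le f$ on $U$,
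$$
(U\times V)\cap\gph\partial\hf=\big\{(x,v)\in(U\times V)\cap\gph\partial f\;\big|\;f(x)<f(\ox)+\ve\big\},
$$
and $\hf(x)=f(x)$ for all pairs $(x,v)$ in this set. If $r=0$, then $f$ is {\em variationally convex} at $\ox$ for $\bar v$.
\end{Definition}

Subtracting a linear function reduces everything below to $\bar v=0$. {\em From now on $f$ is prox-regular at $\ox$ for $0$, and we put $\ox=0$ in all proofs and auxiliary statements.} Fix $r$, $\hf$, and $\ve_0>0$ such that $\hf\le f$ on $B(0,\ve_0)$ and, whenever $\|x\|,\|v\|<\ve_0$,
\begin{equation}\label{loc}
\begin{aligned}
v\in\partial\hf(x)\;&\Longrightarrow\;v\in\partial f(x)\text{ and }f(x)=\hf(x),\\
v\in\partial f(x)\text{ and }f(x)<f(0)+\ve_0\;&\Longrightarrow\;v\in\partial\hf(x).
\end{aligned}
\end{equation}
In particular, $0\in\partial\hf(0)$. For $\|x\|,\|v\|<\ve_0$ with $v\in\partial\hf(x)$ we have
\begin{equation}\label{pr}
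f(y)\ge f(x)+\la v,y-x\ra-\frac r2\|y-x\|^2\;\text{ for all }\;y\in B(0,\ve_0).
\end{equation}

The {\em Moreau envelope} of a function $h$ is $e_\lambda h(z):=\inf_x\{h(x)+\frac1{2\lambda}\|x-z\|^2\}$. Write $u_\lambda:=e_\lambda\hf$ for $\lambda>0$ with $\lambda r<1$. The standard properties of envelopes of convex functions, applied after a quadratic shift, show that $u_\lambda$ is $\frac r{1-\lambda r}$-weakly convex, has a globally Lipschitz gradient, and increases pointwise to $\hf$ as $\lambda\downarrow0$. Moreover,
\begin{equation}\label{env}
v=\nabla u_\lambda(z)\iff v\in\partial\hf(z-\lambda v),\quad\text{and then}\quad u_\lambda(z)=\hf(z-\lambda v)+\frac\lambda2\|v\|^2 .
\end{equation}

We turn to the topological notions. A continuous mapping into a sphere is {\em essential} if it is not homotopic to a constant. For $S^0$ this just means that it is nonconstant.

\begin{Definition}
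A compact set $K\subset\R^n$ is {\em $S^k$-contractible} if no continuous mapping $K\to S^k$ is essential. The {\em $k$th spherical radius} $\rad_kX$ of a set $X\subset\R^n$ is the supremum of all $R>0$ for which some compact set $A\subset X$ admits an essential nonexpansive mapping $F\colon A\to RS^k$. Distances are Euclidean, and $\rad_kX:=0$ if there is no such $R$.
\end{Definition}

The covering and Hausdorff dimensions are denoted by $\dim$ and $\dim_H$. We use the following facts from \cite[Chapters~III and VI]{hw}. The covering dimension of subsets of $\R^n$ is monotone. A countable union of compact sets of dimension at most $k$ has dimension at most $k$. A compact set $X$ has $\dim X\le k$ if and only if every continuous mapping from a closed subset of $X$ to $S^k$ extends continuously to $X$. Finally, inessential mappings always admit such extensions.

\begin{Proposition}\label{rad}
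The following assertions hold:
\begin{itemize}
\item[\bf(i)] $\rad_kX\le\frac12\diam X$, with equality for $k=0$.
\item[\bf(ii)] Let $S_E$ be the unit sphere of a $(k+1)$-dimensional subspace $E$. If $y\colon S_E\to X$ is continuous and $\|y(w)-x-\tau w\|\le\eta<\tau$ for some $x\in\R^n$ and all $w\in S_E$, then $\rad_kX\ge\tau-\eta$.
\item[\bf(iii)] If $X$ is compact and $\rad_kX=0$, then every compact subset of $X$ is $S^k$-contractible, and $\dim X\le k$.
\item[\bf(iv)] A compact set $K$ is $S^k$-contractible if every neighborhood of $K$ contains an $S^k$-contractible compact set that contains $K$.
\end{itemize}
\end{Proposition}
\begin{proof}
An essential mapping is surjective, which gives the inequality in (i). Two-point subsets give the equality for $k=0$.

For (ii), put $A:=y(S_E)$ and let $F(a)$ be the projection of $a-x$ onto the convex set $E\cap\B(0,\tau-\eta)$. This mapping is nonexpansive and sends $A$ into the sphere of radius $\tau-\eta$ in $E$. The segment from $\tau w$ to the orthogonal projection of $y(w)-x$ onto $E$ avoids the origin. Hence $F\circ y$ is homotopic to $w\mapsto(\tau-\eta)w$, and $F$ is essential.

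For (iii), any continuous mapping from a compact set $A\subset X$ to $S^k$ is homotopic to a Lipschitz one, by uniform approximation and normalization. After rescaling, the latter is a nonexpansive mapping into a sphere of positive radius, so it is inessential. The dimension bound follows from the facts recalled above.

Assertion (iv) holds because a continuous mapping $K\to S^k$ extends to a neighborhood of $K$.
\end{proof}

\section{Eigenvalues of Quadratic Bundles}\label{s3}

A {\em generalized quadratic form} is the sum of a quadratic form and the indicator function of a subspace. In a suitable orthonormal basis $b_1,\ldots,b_n$ it reads
\begin{equation}\label{diag}
q(w)=\frac12\sum_{i=1}^n\sigma_i\la b_i,w\ra^2,\qquad-\infty<\sigma_1\le\dots\le\sigma_n\le\infty,
\end{equation}
with the convention $\infty\cdot0=0$. We call $\sigma_i=\sigma_i(q)$ the {\em eigenvalues} of $q$, and we order the eigenvalues $\sigma_i(H)$ of a symmetric matrix in the same way. The condition $q\ge\frac s2\|\cdot\|^2$ used in \cite{kmpv} means that $\sigma_1(q)\ge s$.

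The {\em second subderivative} of $f$ is
$$
d^2f(x|v)(w):=\liminf_{t\downarrow0,\;w'\to w}\frac{f(x+tw')-f(x)-t\la v,w'\ra}{t^2/2}.
$$
The function $f$ is {\em generalized twice differentiable} at $x$ for $v\in\partial f(x)$ if these difference quotients epi-converge, as $t\downarrow0$, to a generalized quadratic form.

\begin{Definition}
The {\em quadratic bundle} $\qua f(\ox|0)$ consists of the generalized quadratic forms that are epi-limits of sequences $\frac12d^2f(x_j|v_j)$, where $f$ is generalized twice differentiable at $x_j$ for $v_j$ and $(x_j,v_j,f(x_j))\to(\ox,0,f(\ox))$; see \cite[Definition~3.7]{kmpv}. We define the {\em degeneracy index} $\nu f(\ox|0)$ as the largest number of nonpositive eigenvalues of a form $q\in\qua f(\ox|0)$.
\end{Definition}

For a function $h$ of class ${\cal C}^{1,1}$, the {\em Hessian bundle} $\bnab^2h(z)$ is the nonempty compact set of limits of Hessians $\nabla^2h(z_j)$ as $z_j\to z$. Generalized and classical twice differentiability coincide for such functions \cite[Section~4]{gtd}. Hence their quadratic bundles consist of the forms $\frac12\la\cdot,H\cdot\ra$ with $H$ in the Hessian bundle. The next statement is taken from \cite[Proposition~13.37]{rw} and \cite[Lemma~5.3, Theorem~5.8, and Corollary~5.9]{gtd}.

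\begin{Proposition}\label{known}
Assume in addition that $f$ is minorized by a quadratic function. For all small $\lambda>0$, the envelope $e_\lambda f$ is of class ${\cal C}^{1,1}$ around $0$. With $v:=\nabla e_\lambda f(z)$ and $x:=z-\lambda v$, we have:
\begin{itemize}
\item[\bf(i)] Up to finitely many terms, the sequences $z_j\to0$ correspond exactly to the sequences $(x_j,v_j)\in\gph\partial f$ with $(x_j,v_j,f(x_j))\to(0,0,f(0))$.
\item[\bf(ii)] For $z$ near $0$, the function $f$ is generalized twice differentiable at $x$ for $v$ if and only if $e_\lambda f$ is twice differentiable at $z$. In that case $e_\lambda[\frac12d^2f(x|v)]=\frac12\la\cdot,\nabla^2e_\lambda f(z)\cdot\ra$.
\end{itemize}
\end{Proposition}

Let $\theta_\lambda(t):=t/(1+\lambda t)$ and $\theta_\lambda(\infty):=1/\lambda$. This is an increasing homeomorphism of $(-1/\lambda,\infty]$ onto $(-\infty,1/\lambda]$.

\begin{Proposition}\label{corr}
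For all small $\mu>0$, the mapping $q\mapsto\nabla^2(e_\mu q)$ is a bijection of $\qua f(0|0)$ onto $\bnab^2u_\mu(0)$, and $\sigma_i(\nabla^2(e_\mu q))=\theta_\mu(\sigma_i(q))$ for all $i$. In particular, each $\sigma_i$ attains its minimum on the quadratic bundle.
\end{Proposition}
\begin{proof}
The function $f_0:=f+\delta_{\B(0,\ve_0/2)}\ge\hf$ has the same bundle as $f$, and Proposition~\ref{known} applies to it. By \eqref{loc} and \eqref{env}, for $z$ near $0$ the infimum defining $u_\mu(z)$ is attained at a point where $\hf=f_0$. Thus $e_\mu f_0=u_\mu$ near $0$.

By \eqref{pr}, all the forms involved satisfy $\sigma_1\ge-r$. For such a form $q$, minimizing coordinatewise in \eqref{diag} shows that $H:=\nabla^2(e_\mu q)$ has eigenvectors $b_i$ and eigenvalues $\theta_\mu(\sigma_i)$. It also shows that the conjugate of the convex function $q+\frac1{2\mu}\|\cdot\|^2$ is $\frac\mu2\la\cdot,(I-\mu H)\cdot\ra$. Conjugation preserves epi-convergence of convex functions \cite[Theorem~11.34]{rw}. Therefore a sequence of such forms epi-converges if and only if the associated matrices converge, and the limit is the generalized quadratic form associated with the limit matrix. It remains to apply Proposition~\ref{known}.
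\end{proof}

Fix such a number $\mu$ with $\mu r<1$, and put $u:=u_\mu$. The first lemma turns a pointbased bound into a bound for all the envelopes $u_\lambda$, on a region that does not shrink with $\lambda$.

\begin{Lemma}\label{unif}
Suppose that $\sigma_{k+1}(q)>s>0$ for all $q\in\qua f(0|0)$. Then there is $\ve_1\in(0,\ve_0)$ such that, for all small $\lambda>0$,
$$
\sigma_{k+1}(\nabla^2u_\lambda(z))\ge s\;\text{ for a.e. }z\text{ with }\|z\|<\ve_1\text{ and }\|\nabla u_\lambda(z)\|<\ve_1.
$$
\end{Lemma}
\begin{proof}
By Proposition~\ref{corr}, there are $s'>s$ and $\ve_1\in(0,\ve_0)$ such that $\sigma_{k+1}(\nabla^2u)>\theta_\mu(s')$ wherever the Hessian exists in $B(0,(1+\mu)\ve_1)$. Let $\lambda<\mu$ and $\Psi(z):=z+(\mu-\lambda)\nabla u_\lambda(z)$. By \eqref{env}, we have $\nabla u\circ\Psi=\nabla u_\lambda$, and $\Psi$ has the Lipschitz inverse $I-(\mu-\lambda)\nabla u$. Hence for a.e.\ $z$ both $H_\lambda:=\nabla^2u_\lambda(z)$ and $H:=\nabla^2u(\Psi(z))$ exist, and
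$$
H\big(I+(\mu-\lambda)H_\lambda\big)=H_\lambda .
$$
Since $\sigma_1(H_\lambda)\ge-r/(1-\lambda r)>-1/(\mu-\lambda)$, it follows that $\sigma_{k+1}(H)=\theta_{\mu-\lambda}(\sigma_{k+1}(H_\lambda))$. For $z$ as in the statement, $\|\Psi(z)\|<(1+\mu)\ve_1$. The identity $\theta_\mu=\theta_{\mu-\lambda}\circ\theta_\lambda$ now gives $\sigma_{k+1}(H_\lambda)>\theta_\lambda(s')$, which exceeds $s$ for small $\lambda$.
\end{proof}

The second lemma produces small spheres on which $f$ is nearly quadratic.

\begin{Lemma}\label{sph}
Suppose that $\sigma_{k+1}(q)<s$ for some $s>0$ and $q\in\qua f(0|0)$. Then there are pairs $(x,v)\in\gph\partial\hf$ arbitrarily close to $(0,0)$ for which $q':=\frac12d^2f(x|v)$ has the form \eqref{diag} with $\sigma_{k+1}<s$ and the following holds. Let $E:=\operatorname{span}\{b_1,\ldots,b_{k+1}\}$, and define $G\colon E\to E$ by $Gb_i:=\sigma_ib_i$. For small $\tau>0$ there are continuous mappings $(y_\tau,v_\tau)\colon S_E\to\gph\partial\hf$ such that, uniformly in $w\in S_E$,
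\begin{gather*}
y_\tau(w)=x+\tau w+o(\tau),\qquad v_\tau(w)=v+\tau Gw+o(\tau),\\
f(y_\tau(w))=f(x)+\la v,y_\tau(w)-x\ra+\tau^2q'(w)+o(\tau^2).
\end{gather*}
In particular, the set $A_\tau:=y_\tau(S_E)$ satisfies $\rad_kA_\tau\ge\tau-o(\tau)$.
\end{Lemma}
\begin{proof}
By Proposition~\ref{corr}, there are points $z$ arbitrarily close to $0$ at which $H:=\nabla^2u(z)$ exists and $\sigma_{k+1}(H)<\theta_\mu(s)$. Put $v:=\nabla u(z)$ and $x:=z-\mu v$. Proposition~\ref{known}(ii), applied to $f_0$, shows that $q'$ is a generalized quadratic form with $\nabla^2(e_\mu q')=H$. Thus $\sigma_{k+1}<s$.

For $w\in S_E$ let $h:=\tau(w+\mu Gw)$, so that $Hh=\tau Gw$. Define $v_\tau:=\nabla u(z+h)$ and $y_\tau:=z+h-\mu v_\tau$. The first two expansions follow from the differentiability of $\nabla u$ at $z$. By \eqref{loc} and \eqref{env},
\begin{align*}
f(y_\tau)-f(x)-\la v,y_\tau-x\ra&=u(z+h)-u(z)-\la v,h\ra-\frac\mu2\|v_\tau-v\|^2\\
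&=\frac12\la h,Hh\ra-\frac\mu2\|Hh\|^2+o(\tau^2)=\frac{\tau^2}2\la w,Gw\ra+o(\tau^2).
\end{align*}
The last assertion follows from Proposition~\ref{rad}(ii).
\end{proof}

\section{Spherical Growth via Quadratic Bundles}\label{s4}

This section proves the main characterization. We first show that a bound on $\sigma_{k+1}$ excludes essential $k$-spheres from the sublevel sets of ${\cal C}^{1,1}$ functions, and we transfer this to prox-regular functions through their envelopes. The exact modulus then comes from subtracting a suitable squared distance function.

\begin{Theorem}\label{morse}
Let $\varphi\colon\R^n\to\R$ have a globally Lipschitz gradient, and let $\la\nabla\varphi(x),x\ra/\|x\|\to\infty$ as $\|x\|\to\infty$. Suppose that for some $\gamma>0$,
\begin{equation}\label{ae}
\sigma_{k+1}(\nabla^2\varphi(x))\ge0\;\text{ for a.e. }x\text{ with }\|\nabla\varphi(x)\|<\gamma.
\end{equation}
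Then every sublevel set $\{\varphi\le c\}$ is $S^k$-contractible.
\end{Theorem}
\begin{proof}
The function $\varphi$ grows superlinearly, so there is $\rho\ge1$ with $\varphi(x)-\|x\|\ge c+1$ for $\|x\|\ge\rho$. Fix $\eta\in(0,1/4)$.

{\em Step 1: a generic tilt.} Let $N$ be the null set of points at which $\nabla\varphi$ is not differentiable or \eqref{ae} is violated. By the area formula, the Lipschitz mapping $\nabla\varphi$ sends $N\cup\{\det\nabla^2\varphi=0\}$ to a null set. Choose $v$ outside this image with $\|v\|<\min\{\gamma,\eta/\rho\}$, and put $\varphi_1:=\varphi-\la v,\cdot\ra$. At each critical point of $\varphi_1$, the Hessian exists, is nonsingular, and has at most $k$ negative eigenvalues. The critical points are therefore isolated. They form a compact set, so there are finitely many.

{\em Step 2: smoothing.} For each critical point $p$, let $Q_p$ be the second-order Taylor polynomial of $\varphi_1$ at $p$. Take a smooth function $\chi\colon\R^n\to[0,1]$ that is supported in $B(0,1)$ and equals $1$ on $\B(0,1/2)$, and define
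$$
\varphi_2(x):=\varphi_1(x)-\sum_p\chi\Big(\frac{x-p}\tau\Big)\big(\varphi_1-Q_p\big)(x).
$$
We have $\nabla(\varphi_1-Q_p)(x)=o(\|x-p\|)$ and $(\varphi_1-Q_p)(x)=o(\|x-p\|^2)$. For small $\tau$ this gives $|\varphi_2-\varphi_1|\le\eta/2$ everywhere and $\|\nabla\varphi_2-\nabla Q_p\|\le\frac12\|\nabla Q_p\|$ on $\B(p,\tau)$. Thus $\varphi_2$ has the same critical points as $\varphi_1$ and equals $Q_p$ on $\B(p,\tau/2)$. Its gradient is globally Lipschitz and is bounded away from zero outside the balls $B(p,\tau/4)$.

Let $h$ be the mollification of $\varphi_2$ by a radial kernel of small radius. As the radius tends to zero, $h\to\varphi_2$ and $\nabla h\to\nabla\varphi_2$ uniformly, while $h-Q_p$ is constant on $B(p,\tau/4)$. We obtain a smooth coercive Morse function $h$ with $|h-\varphi_1|\le\eta$ and with finitely many critical points, all of index at most $k$. For a regular value $c'\in(c+2\eta,c+3\eta)$ of $h$, the choice of $\rho$ and $v$ yields
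\begin{equation}\label{sand}
\{\varphi\le c\}\subset X:=\{h\le c'\}\subset\{\varphi\le c+5\eta\}.
\end{equation}

{\em Step 3: extension over cells.} We use \cite[Theorems~3.1 and 3.2 with their proofs, and Remark~3.3]{mil}. Between critical levels, a larger sublevel set of $h$ retracts onto a smaller one. Across a critical level, it retracts onto the smaller one with cells attached, whose dimensions are the indices of the critical points on that level. A continuous mapping into $S^k$ extends from the boundary of a cell of dimension at most $k$ to the whole cell. By induction, any continuous mapping $X\to S^k$ extends to every larger sublevel set of $h$. In particular, it extends to the convex hull of $X$, and so it is inessential.

Hence $X$ is $S^k$-contractible. Since $\eta$ is arbitrary, \eqref{sand} and Proposition~\ref{rad}(iv) complete the proof.
\end{proof}

It matters that \eqref{ae} is imposed only where the gradient is small, because the bundle contains no information about large subgradients.

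\begin{Proposition}\label{sub}
Suppose that $\sigma_{k+1}(q)>s>0$ for all $q\in\qua f(0|0)$. Then there are $\ve_2,\delta_0\in(0,\ve_0)$ such that the set
$$
K:=\big\{x\in\B(0,\delta)\;\big|\;\hf(x)+\psi(x)\le c\big\}
$$
is $S^k$-contractible whenever $\delta\in(0,\delta_0]$, $c\in\R$, and $\psi\colon\R^n\to\R$ is $s$-weakly convex and $\ve_2$-Lipschitz.
\end{Proposition}
\begin{proof}
Take $\ve_1$ from Lemma~\ref{unif}. Put $\ve_2:=\ve_1/10$, and choose $\delta_0\le\ve_1/2$ with $r\delta_0\le\ve_2$. Write $B:=\B(0,\delta)$. Let $\psi_\lambda$ be a mollification of $\psi$ of radius $\lambda$, so that $\nabla^2\psi_\lambda\succeq-sI$, $\|\nabla\psi_\lambda\|\le\ve_2$, and $|\psi_\lambda-\psi|\le\lambda\ve_2$. For small $\lambda$ with $\lambda r\le1/4$, consider the function
$$
\varphi_\lambda:=u_\lambda+\psi_\lambda+\frac1{2\lambda}d_B^2,
$$
whose gradient is globally Lipschitz. Since $u_\lambda$ is $2r$-weakly convex and $\nabla u_\lambda(0)=0$, we have $\la\nabla u_\lambda(z),z\ra\ge-2r\|z\|^2$. Setting $b:=d_B(z)/\lambda$ and using $\|z\|\le\delta+\lambda b$, we get for $z\ne0$ that
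$$
\frac{\la\nabla\varphi_\lambda(z),z\ra}{\|z\|}\ge b-2r\|z\|-\ve_2\ge\frac b2-3\ve_2 .
$$
This verifies the growth assumption of Theorem~\ref{morse}. It also shows that $\|\nabla\varphi_\lambda(z)\|<\ve_2$ forces $b<8\ve_2$. At such points $\|\nabla u_\lambda(z)\|<2\ve_2+b<\ve_1$, and $\|z\|<\delta+8\lambda\ve_2<\ve_1$ if $\lambda$ is small. By the convexity of $d_B^2$, we have $\nabla^2\varphi_\lambda\succeq\nabla^2u_\lambda-sI$ almost everywhere. Lemma~\ref{unif} therefore gives \eqref{ae} with $\gamma=\ve_2$, and all sublevel sets of $\varphi_\lambda$ are $S^k$-contractible. Finally,
$$
K\subset\{\varphi_\lambda\le c+\lambda\ve_2\}\subset\Big\{u_\lambda+\psi+\frac1{2\lambda}d_B^2\le c+2\lambda\ve_2\Big\}.
$$
The compact sets on the right decrease to $K$ as $\lambda\downarrow0$, so Proposition~\ref{rad}(iv) applies.
\end{proof}

The next lemma converts this topological property into a metric estimate.

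\begin{Lemma}\label{key}
Suppose that $\sigma_{k+1}(q)>s>0$ for all $q\in\qua f(0|0)$. Then there are $\ve,\delta_0>0$ such that the following hold for every ball $B=\B(0,\delta)$ with $\delta\in(0,\delta_0]$ and every convex $\ve$-Lipschitz function $g\colon\R^n\to\R$:
\begin{itemize}
\item[\bf(i)] The functions $f+g$ and $\hf+g$ have the same minimum value and the same minimizers over $B$.
\item[\bf(ii)] Let $\ell\colon\R^n\to\R$ be $t$-Lipschitz with $0\le t\le\ve$, and let $\ell\le\hf+g$ on $B$. Then for every nonempty set $X\subset B$,
$$
\sup_X\,(\hf+g-\ell)\ge\frac s2(\rad_kX)^2-t\,\rad_kX .
$$
\end{itemize}
\end{Lemma}
\begin{proof}
Take $\ve_2$ and $\delta_0$ from Proposition~\ref{sub}. Put $\ve:=\ve_2/5$, and decrease $\delta_0$ so that $(r+s)\delta_0\le\ve$.

To prove (i), let $x$ minimize $\hf+g$ over $B$. It also minimizes the convex function $\hf+\frac r2\|\cdot-x\|^2+g+\delta_B$. The convex sum rule applies because $0\in\dom\hf\cap\operatorname{int}B$. It gives $v\in\partial\hf(x)$, $p\in\partial g(x)$, and $\alpha\ge0$ with $v+p+\alpha x=0$. Weak convexity and $0\in\partial\hf(0)$ yield $\la v,x\ra\ge-r\|x\|^2$. Hence $\alpha\|x\|\le r\delta+\ve\le2\ve$ and $\|v\|\le3\ve<\ve_0$. By \eqref{loc}, $f(x)=\hf(x)$. Since $\hf\le f$ on $B$, assertion (i) follows.

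To prove (ii), note that the left-hand side is nonnegative. It therefore suffices to take a compact set $A\subset X$ with an essential nonexpansive mapping $F\colon A\to RS^k$, where $R>2t/s$, and to show that
$$
c:=\sup_A\,(\hf+g-\ell)+tR-\frac s2R^2\ge0 .
$$
Suppose that $c<0$. By Kirszbraun's theorem, $F$ extends to a nonexpansive mapping $\R^n\to\R^{k+1}$. The extension satisfies $\|F(x)\|\ge R-d_A(x)$, so it does not vanish outside the closed set $Y:=\{d_A\ge R\}$. Proposition~\ref{rad}(i) gives $R\le\delta$. Thus $Y$ contains the complement of $B(0,2\delta)$, and $d_Y\le2\delta$ everywhere. Define
$$
\psi_0(x):=\max_{y\in Y}\Big\{-\ell(y)-\frac s2\|x-y\|^2\Big\}.
$$
This function is $s$-weakly convex. Comparing a maximizer $y$ with a point of $Y$ nearest to $x$ gives
$$
\frac s2\big(\|x-y\|^2-d_Y(x)^2\big)\le t\big(\|x-y\|+d_Y(x)\big).
$$
Hence $s\|x-y\|\le s\,d_Y(x)+2t\le4\ve$, and so $\psi_0(x')\ge\psi_0(x)-4\ve\|x'-x\|-\frac s2\|x'-x\|^2$ for all $x$ and $x'$. Subdividing segments shows that $\psi_0$ is $4\ve$-Lipschitz. By Proposition~\ref{sub} with $\psi:=g+\psi_0$, the set
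$$
K:=\{x\in B\mid(\hf+g+\psi_0)(x)\le c\}
$$
is $S^k$-contractible.

On $Y$ we have $\psi_0\ge-\ell$. Therefore $\hf+g+\psi_0\ge0>c$ on $Y\cap B$, which means that $K\cap Y=\emptyset$. Each $x\in A$ is at distance at least $R$ from $Y$, and so
$$
\psi_0(x)\le-\ell(x)+\sup_{d\ge R}\Big(td-\frac s2d^2\Big)=-\ell(x)+tR-\frac s2R^2 .
$$
This means that $A\subset K$. The mapping $F/\|F\|$ is thus defined on $K$ and inessential there, while its restriction to $A$ is essential. This contradiction proves (ii).
\end{proof}

We can now formulate the growth condition and its characterization. For $\delta>0$, $\eta\ge0$, and a convex function $g\colon\R^n\to\R$, consider the set of {\em $\eta$-optimal points}
$$
M_\delta(g,\eta):=\Big\{x\in\B(\ox,\delta)\;\Big|\;(f+g)(x)\le\min_{\B(\ox,\delta)}(f+g)+\eta\Big\}.
$$

\begin{Definition}
The function $f$ has {\em $k$-spherical growth} at $\ox$ with modulus $s>0$ if there are $\ve,\delta_0>0$ such that
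\begin{equation}\label{growth}
\rad_kM_\delta(g,\eta)\le\sqrt{2\eta/s}
\end{equation}
for all $\delta\in(0,\delta_0]$, all $\eta\ge0$, and all convex $\ve$-Lipschitz functions $g$, which we call {\em convex tilts}.
\end{Definition}

\begin{Theorem}\label{main}
Let $f$ be prox-regular at $\ox$ for $0\in\partial f(\ox)$, and let $s>0$. Consider the assertions:
\begin{itemize}
\item[\bf(i)] $f$ has $k$-spherical growth at $\ox$ with modulus $s$.
\item[\bf(ii)] $\sigma_{k+1}(q)\ge\sigma$ for all $q\in\qua f(\ox|0)$.
\end{itemize}
Then {\bf(i)} implies {\bf(ii)} with $\sigma=s$, and {\bf(ii)} implies {\bf(i)} whenever $\sigma>s$. If $f$ is variationally convex at $\ox$ for $0$, then the first implication needs \eqref{growth} only for linear functions $g$.
\end{Theorem}
\begin{proof}
Assume (ii) with $\sigma>s$. Apply Lemma~\ref{key}(ii) with $t=0$, $X=M_\delta(g,\eta)$, and the constant function $\ell=\min_B(\hf+g)$, which equals $\min_B(f+g)$ by Lemma~\ref{key}(i). Since $\hf\le f$ on $B$, we obtain $\eta\ge\frac s2(\rad_kX)^2$. This is \eqref{growth}.

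Assume now (i) with constants $\ve<\ve_0$ and $\delta_0<\ve_0$. Fix $\delta\le\delta_0$ with $8r\delta\le\ve$, and let $B:=\B(0,\delta)$. Suppose that $\sigma_{k+1}(q)<s$ for some $q$ in the bundle. Take $(x,v)$, $q'$, $E$, and $A_\tau$ from Lemma~\ref{sph}, with $\|x\|<\delta$ and $\|v\|\le\ve/2$. We construct a convex tilt for which $x$ is optimal. Choose $a$ with $\max\{\sigma_{k+1}(q'),0\}<a<s$, and put
$$
p(w):=\frac12\sum_{i=1}^n\max\{a-\sigma_i(q'),0\}\la b_i,w\ra^2 .
$$
Then $q'+p\ge\frac a2\|\cdot\|^2$, with equality on $E$. The infimal convolution $\widetilde p$ of $p$ and $\frac\ve4\|\cdot\|$ is convex, nonnegative, and $\frac\ve4$-Lipschitz, and it agrees with $p$ near the origin. The function
$$
y\mapsto f(y)-f(x)-\la v,y-x\ra+\widetilde p(y-x)
$$
has second subderivative $2(q'+p)\ge a\|\cdot\|^2$ at $x$ for $0$. By \cite[Theorem~13.24]{rw}, it is nonnegative on some ball $\B(x,2\rho)$. Define the convex $\ve$-Lipschitz function
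$$
g(y):=-\la v,y-x\ra+\widetilde p(y-x)+\frac\ve4\max\{\|y-x\|-\rho,0\}.
$$
For $y\in B$ with $\|y-x\|\ge2\rho$, estimate \eqref{pr} gives
$$
(f+g)(y)-f(x)\ge-\frac r2\|y-x\|^2+\frac\ve8\|y-x\|\ge\Big(\frac\ve8-r\delta\Big)\|y-x\|\ge0 .
$$
Hence $\min_B(f+g)=f(x)$. By Lemma~\ref{sph}, we have $A_\tau\subset B$ for small $\tau$, and $f+g=f(x)+\frac a2\tau^2+o(\tau^2)$ on $A_\tau$. Now \eqref{growth} yields $s(\tau-o(\tau))^2\le a\tau^2+o(\tau^2)$, which contradicts $a<s$.

If $f$ is variationally convex, take $r=0$ and $g:=-\la v,\cdot\ra$. Then $x$ minimizes $f+g$ over $B$ by \eqref{pr}, and the points of $A_\tau$ are $\eta$-optimal with $\eta=\frac12\sigma_{k+1}(q')\tau^2+o(\tau^2)$. This gives the same contradiction.
\end{proof}

\begin{Remark}\
\begin{itemize}
\item[\bf(i)] By Proposition~\ref{corr} and Theorem~\ref{main}, $f$ has $k$-spherical growth at $\ox$ if and only if $\nu f(\ox|0)\le k$. In that case the supremum of the admissible moduli is exactly
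$$
\min\big\{\sigma_{k+1}(q)\;\big|\;q\in\qua f(\ox|0)\big\}.
$$
\item[\bf(ii)] For $k=0$, estimate \eqref{growth} reads $\diam M_\delta(g,\eta)\le2\sqrt{2\eta/s}$. This is a form of the uniform quadratic growth studied in \cite{dl}, and Theorem~\ref{main}(ii) is then the condition of \cite[Theorems~4.4 and 5.2]{kmpv}.
\item[\bf(iii)] For a positive-definite quadratic function, Theorem~\ref{main} and Proposition~\ref{rad}(ii) give the spherical radii of ellipsoids mentioned in the introduction.
\end{itemize}
\end{Remark}

\section{Tilt Stability and Dimension of Solution Sets}\label{s5}

We now pass from nearly optimal points to exact minimizers. Consider the solution mapping of the linearly tilted problems,
$$
M_\delta(v):=\argmin_{x\in\B(\ox,\delta)}\{f(x)-\la v,x\ra\}.
$$
It is single-valued and $\kappa$-Lipschitz near the origin if and only if the image of every small ball $\B(v,t)$ near the origin has diameter at most $2\kappa t$. The defining property of tilt stability is thus the case $k=0$ of the following one.

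\begin{Definition}
The function $f$ is {\em tilt-stable modulo dimension $k$} at $\ox$ with modulus $\kappa>0$ if there are $\ve,\delta_0>0$ such that
$$
\rad_kM_\delta\big(\B(v,t)\big)\le\kappa t\;\text{ whenever }\;\delta\in(0,\delta_0],\;t\ge0,\text{ and }\|v\|+t\le\ve .
$$
\end{Definition}

\begin{Theorem}\label{tiltk}
Let $f$ be prox-regular at $\ox$ for $0\in\partial f(\ox)$, and let $\kappa>0$. Consider the assertions:
\begin{itemize}
\item[\bf(i)] $f$ is tilt-stable modulo dimension $k$ at $\ox$ with modulus $\kappa$.
\item[\bf(ii)] $\sigma_{k+1}(q)\ge\sigma$ for all $q\in\qua f(\ox|0)$.
\end{itemize}
Then {\bf(ii)} implies {\bf(i)} whenever $\sigma>2/\kappa$. If $f$ is variationally convex at $\ox$ for $0$, then {\bf(i)} implies {\bf(ii)} with $\sigma=1/\kappa$.
\end{Theorem}
\begin{proof}
Assume (ii), and apply Lemma~\ref{key} with $s:=2/\kappa$, $g:=-\la v,\cdot\ra$, $X:=M_\delta(\B(v,t))$, and
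$$
\ell(x):=\min_{y\in B}\big\{(\hf+g)(y)+t\|x-y\|\big\}.
$$
This function is $t$-Lipschitz, and $\ell\le\hf+g$ on $B$. By Lemma~\ref{key}(i), each $x\in X$ minimizes $\hf-\la v',\cdot\ra$ over $B$ for some $v'\in\B(v,t)$. Hence $\ell=\hf+g$ on $X$, and Lemma~\ref{key}(ii) gives $\rad_kX\le2t/s=\kappa t$.

Conversely, let $r=0$, assume (i), and fix a small $\delta$. Suppose that $\sigma_{k+1}(q)<1/\kappa$ for some $q$ in the bundle, and apply Lemma~\ref{sph} with $s:=1/\kappa$. By \eqref{pr}, we have $q'\ge0$ and $y_\tau(w)\in M_\delta(v_\tau(w))$. Therefore $A_\tau\subset M_\delta(\B(v,t))$ with $t=\sigma_{k+1}(q')\tau+o(\tau)$. Assertion (i) yields $1\le\kappa\sigma_{k+1}(q')$, a contradiction.
\end{proof}

The next theorem concerns all the nearby local minimizers. They may have different values, and $\ox$ need not be one of them. Put
$$
{\cal M}_\delta:=\big\{x\in B(\ox,\delta)\;\big|\;x\text{ is a local minimizer of }f\text{ and }f(x)<f(\ox)+\delta\big\}.
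$$

\begin{Theorem}\label{dim}
Let $f$ be prox-regular at $\ox$ for $0\in\partial f(\ox)$, and let $\nu:=\nu f(\ox|0)$. Then:
\begin{itemize}
\item[\bf(i)] $\dim{\cal M}_\delta\le\nu$ for all small $\delta>0$.
\item[\bf(ii)] If $\nu<n$, then $\dim_H{\cal M}_\delta<n$ for all small $\delta>0$.
\item[\bf(iii)] If $q\ge0$ for all $q\in\qua f(\ox|0)$, then $\lim_{\delta\downarrow0}\dim_H{\cal M}_\delta\le\nu$.
\end{itemize}
\end{Theorem}
\begin{proof}
We may assume that $\nu<n$ and $\delta<\ve_0$. First we reduce the problem to the envelope $u$. If $x\in{\cal M}_\delta$, then $\nabla u(x)=0$ and $u(x)=f(x)$ by \eqref{loc} and \eqref{env}. For $z$ near $x$, the point $y:=z-\mu\nabla u(z)$ is near $x$, and
\begin{equation}\label{locmin}
u(z)=f(y)+\frac\mu2\|\nabla u(z)\|^2\ge f(x).
\end{equation}
Thus $x$ is a local minimizer of $u$.

Let $L$ be a Lipschitz constant of $\nabla u$. By Proposition~\ref{corr}, the degeneracy index of $u$ at $0$ is also $\nu$. By Theorem~\ref{main}, $u$ has $\nu$-spherical growth with some constants $s,\ve,\delta_0>0$. Take $\delta\le\delta_0$ with $3L\delta\le\ve$, and put $B:=\B(0,\delta)$. For a closed ball $C$ with rational center and radius whose concentric double $2C$ lies in $B$, set
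$$
m_C:=\min_{2C}u,\qquad Z_C:=\{x\in C\mid u(x)=m_C\}.
$$
The countably many sets $Z_C\cap\operatorname{int}C$ cover ${\cal M}_\delta$.

Suppose that $x\in Z_C$, so that $\nabla u(x)=0$. For $y\in B\setminus2C$ we have $d_C(y)\ge\frac13\|y-x\|$ and $u(y)\ge m_C-L\delta\|y-x\|$. Hence $\min_B(u+\ve d_C)=m_C$. Applying \eqref{growth} to $u$ with the convex tilt $\ve d_C$ gives
\begin{equation}\label{osc}
\max_Au\ge m_C+\frac s2(\rad_\nu A)^2\;\text{ for every nonempty compact set }A\subset C .
\end{equation}
In particular, $\rad_\nu Z_C=0$. Proposition~\ref{rad}(iii) yields $\dim Z_C\le\nu$, and the countable sum theorem proves (i).

To prove (ii), fix an integer $m\ge2$ with $m^2>4nL/s$. Divide a closed cube $Q\subset C$ of side $a$ into $m^n$ equal closed cubes. If all of them met $Z_C$, we would have $u\le m_C+\frac L2na^2/m^2$ on $Q$. But $Q$ contains a round $\nu$-sphere of radius $a/2$, so \eqref{osc} gives $\max_Qu\ge m_C+sa^2/8$. This contradicts the choice of $m$. Hence one of the smaller cubes misses $Z_C$. Iterating, we get $\dim_H(Z_C\cap Q)\le\log(m^n-1)/\log m<n$. This bound does not depend on $C$ or $Q$, which proves (ii).

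To prove (iii), fix $\beta\in(0,1)$, put $\omega:=\beta^{\nu+1}/(2^\nu(\nu+2))$, and choose $\alpha\in(0,s\omega^2)$. All matrices in $\bnab^2u(0)$ are positive-semidefinite. So for small $\delta$ we have $\nabla^2u\succeq-\alpha I$ almost everywhere in $B$, and $u$ is $\alpha$-weakly convex on $B$. We claim that for all $x\in Z_C$ and $\rho>0$, the set $X:=Z_C\cap\B(x,\rho)$ lies within distance $\beta\rho$ of a $\nu$-dimensional plane through $x$.

Otherwise we can successively choose $x_0=x,x_1,\ldots,x_{\nu+1}\in X$, each at distance greater than $\beta\rho$ from the affine hull of its predecessors. Their simplex $T\subset C$ has volume at least $(\beta\rho)^{\nu+1}/(\nu+1)!$, and each of its $\nu+2$ facets has volume at most $(2\rho)^\nu/\nu!$. The inradius of $T$ is therefore at least $\omega\rho$, and \eqref{osc} gives $\max_Tu\ge m_C+\frac s2\omega^2\rho^2$. On the other hand, the convexity of $u+\frac\alpha2\|\cdot-x\|^2$ gives $\max_Tu\le m_C+\frac\alpha2\rho^2$. This contradiction proves the claim.

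By comparing volumes, a maximal $\beta\rho$-separated subset of $X$ now has at most $c_n\beta^{-\nu}$ points, where $c_n$ depends only on $n$. Thus $X$ is covered by that many balls of radius $\beta\rho$ centered in $Z_C$. Iteration yields $\dim_HZ_C\le\nu+\log c_n/\log(1/\beta)$, and the same bound holds for ${\cal M}_\delta$. Letting $\beta\downarrow0$ proves (iii).
\end{proof}

When $\nu=0$, the minimizer is unique. In the first degenerate case $\nu=1$, the shape of the solution set can also be described. Recall that a {\em dendrite} is a locally connected, compact, connected metric space containing no simple closed curve. Any two distinct points of a dendrite are joined by a unique arc, and this arc lies in every compact connected subset containing both points \cite[Chapter~X]{nad}.

\begin{Theorem}\label{tree}
Let $\ox$ be a local minimizer of $f$, let $f$ be prox-regular at $\ox$ for $0$, and suppose that $\nu f(\ox|0)\le1$. Then there is $\Lambda\ge1$ such that, for all small $\delta>0$, every connected component of $Z:=\argmin_{\B(\ox,\delta)}f$ is a dendrite in which the arc joining any two points $x,y$ has diameter at most $\Lambda\|x-y\|$.
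\end{Theorem}
\begin{proof}
For $n=1$ the components are intervals, so let $n\ge2$. Normalize $f(0)=0$ and put $B:=\B(0,\delta)$. For small $\delta$, formula \eqref{locmin} with $x=0$ and the inequalities $u\le\hf\le f$ show that $u\ge0$ on $B$ and $Z=\{z\in B\mid u(z)=0\}$. The definition of the envelope gives $u\le d_Z^2/(2\mu)$. By Proposition~\ref{corr}, Proposition~\ref{sub} and Theorem~\ref{main} apply to $u$ with $k=1$, with some $s>0$, and with $u$ serving as its own weakly convex minorant. Put $\Lambda:=2+(\mu s)^{-1/2}$, and take $\delta$ so small that $s\Lambda\delta\le\ve_2$.

Let $x\ne y$ belong to a component $\Gamma$ of $Z$. Set $\rho:=\frac\Lambda2\|x-y\|$, $D:=\B(x,\rho)$, and
$$
\psi(z):=-\frac s2\max\{\rho-\|z-x\|,0\}^2 .
$$
This function is $\ve_2$-Lipschitz. It is $s$-weakly convex because it equals $-\frac s2d_Y^2$ for $Y:=\R^n\setminus B(x,\rho)$. Hence $K:=\{z\in B\mid u(z)+\psi(z)\le0\}$ is $S^1$-contractible. On the segment $[x,y]$ we have $u\le\|x-y\|^2/(8\mu)\le-\psi$, and so
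$$
Z\cup[x,y]\subset K\subset Z\cup D .
$$

Suppose that $x$ and $y$ lie in different components of the compact set $Z\cap D$. Then this set splits into disjoint compact sets $Z_0\ni x$ and $Z_1\ni y$. Choose a continuous function $\vartheta\colon D\to[0,1]$ equal to $0$ on $Z_0$ and to $1$ on $Z_1$. The mapping equal to $e^{2\pi i\vartheta}$ on $D$ and to $1$ on $Z$ is continuous on $Z\cup D$. It is inessential on $K$, so it has the form $e^{2\pi i\Theta}$ there, with $\Theta\colon K\to\R$ continuous. The function $\Theta$ is integer-valued on the connected set $\Gamma$, which gives $\Theta(y)=\Theta(x)$. The function $\Theta-\vartheta$ is integer-valued on $[x,y]$, which gives $\Theta(y)=\Theta(x)+1$. This is a contradiction.

Thus $x$ and $y$ lie in a compact connected subset of $\Gamma$ of diameter at most $2\rho=\Lambda\|x-y\|$. It follows that every point of $\Gamma$ has arbitrarily small connected neighborhoods in $\Gamma$, so $\Gamma$ is locally connected. By \eqref{growth} with $\eta=0$ and Proposition~\ref{rad}(iii), $Z$ contains no simple closed curve. Hence $\Gamma$ is a dendrite, and the arc from $x$ to $y$ satisfies the claimed bound.
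\end{proof}

Two examples show that no submanifold of dimension $\nu$ need contain the minimizers, and that positive-semidefiniteness cannot be dropped from Theorem~\ref{dim}(iii).

\begin{Example}[branching]
On $\R^2$ let $f(x):=x_1^2x_2^2/\|x\|^2$ and $f(0):=0$. This function is of class ${\cal C}^{1,1}$. It is homogeneous of degree two and not quadratic, so it is not twice differentiable at the origin. Off the axes, $\la x,\nabla^2f(x)x\ra=2f(x)>0$. On the axes away from the origin, the second derivative in the normal direction equals $2$. By homogeneity and compactness, $\sigma_2(\nabla^2f)$ has a positive lower bound. Thus $\nu f(0|0)=1$, while the set of minimizers is the union of the two axes.
\end{Example}

\begin{Example}[large Hausdorff dimension]\label{cantor}
{\em For all $n\ge2$ and $d\in(0,n)$, there is a function $f\ge0$ of class ${\cal C}^{1,1}$ on $\R^n$ with a zero $\ox$ such that $\sigma_2(q)\ge2$ for all $q\in\qua f(\ox|0)$, whereas $\dim_H{\cal M}_\delta\ge d$ for all $\delta>0$.}

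For small $\rho\in(0,1/8)$, choose points $a_1,\ldots,a_N$ with $4\rho\le\|a_i\|\le1/2$, with mutual distances greater than $4\rho$, and with $N\rho^d\ge1$. This is possible because $N$ can be taken of order $\rho^{-n}$. Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The affine function $\ell_i(x):=\|x\|^2-\|x-a_i\|^2$ is nonnegative on $\B(a_i,2\rho)$. Define the smooth nonnegative function
$$
\Phi(x):=\begin{cases}\|x-a_i\|^2+\chi\big(\|x-a_i\|/\rho\big)\ell_i(x)&\text{if }x\in\B(a_i,2\rho)\text{ for some }i,\\ \|x\|^2&\text{otherwise.}\end{cases}
$$
If $t:=\|x-a_i\|\in(0,2\rho]$ and $w$ is a unit vector orthogonal to $x-a_i$, then
$$
\la w,\nabla^2\Phi(x)w\ra=2+\frac{\chi'(t/\rho)}{\rho t}\,\ell_i(x)\ge2 .
$$
By the Courant--Fischer formula, $\sigma_2(\nabla^2\Phi)\ge2$ everywhere.

Let $\B$ be the closed unit ball, let $T_i(x):=a_i+\rho x$, and let $T_I$ be the composition associated with a word $I$ in the letters $1,\ldots,N$. The balls $T_I(\B)$ with $|I|=m$ are disjoint. The self-similar set $S:=\bigcap_m\bigcup_{|I|=m}T_I(\B)$ has Hausdorff dimension $\log N/\log(1/\rho)\ge d$ near each of its points \cite[Theorem~9.3]{fal}. The function $\zeta:=\Phi-\|\cdot\|^2$ is supported in the interior of $\B$. Put
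$$
f_0:=\|\cdot\|^2,\qquad f_{m+1}:=f_m+\rho^{2m}\sum_{|I|=m}\zeta\circ T_I^{-1}.
$$
By induction, on each ball $T_I(\B)$ with $|I|=m$ we have $f_m=\rho^{2m}\|T_I^{-1}(\cdot)\|^2$ and $f_{m+1}=\rho^{2m}\Phi\circ T_I^{-1}$, while $f_{m+1}=f_m$ outside these balls. So $f_m\ge0$, and every Hessian of $f_m$ is a Hessian of $\Phi$. The uniform limit $f$ is therefore nonnegative and of class ${\cal C}^{1,1}$. It vanishes on $S$ and satisfies $f\circ T_I=\rho^{2|I|}f$ on $\B$. Outside $S$ it is smooth, with $\sigma_2(\nabla^2f)\ge2$.

It remains to check that $f$ is not twice differentiable at any $x\in S$. Suppose that $H=\nabla^2f(x)$ exists. Write $x=T_{I_m}(c_m)$ with $|I_m|=m$ and $c_m\in\B$, and pass to a subsequence with $c_m\to c$. Then
$$
f(y)=\rho^{-2m}f\big(x+\rho^m(y-c_m)\big)\to\frac12\la y-c,H(y-c)\ra\;\text{ for all }\;y\in\B .
$$
So $f$ is a polynomial on $\B$. It equals $\|\cdot\|^2$ near the unit sphere, hence on all of $\B$, which is impossible because $f$ vanishes on $S$. Any point $\ox\in S$ thus has the required properties.
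\end{Example}

\begin{Remark}
The function $\sum_{i>\nu}x_i^2$ gives equality in Theorem~\ref{dim}(i) and (iii). Example~\ref{cantor} shows that the number $n$ in Theorem~\ref{dim}(ii) cannot be lowered, even when $\nu=1$. The restriction on function values in ${\cal M}_\delta$ is also needed. The function in \cite[Example~3.8]{kmpv}, equal to $x^2$ for $x\ge0$ and to $1$ for $x<0$, has $\nu f(0|0)=0$, although every $x<0$ is a local minimizer.
\end{Remark}

\section{Conclusions and Future Research}\label{s6}

Each eigenvalue of the quadratic bundle, when positive, is the exact modulus of a growth condition, and the degeneracy index is the least $k$ for which $k$-spherical growth holds. This index bounds the covering dimension of the set of nearby local minimizers. It also bounds the local Hausdorff dimension for positive-semidefinite bundles, but not in general.

Three questions remain open here. First, the moduli in the two implications of Theorem~\ref{tiltk} differ by a factor of two. For $k=0$ this factor can be removed by \cite[Theorem~5.2]{kmpv}, but we do not know whether this is so for $k\ge1$. Second, our proof of Theorem~\ref{dim}(i) uses minimality, and we do not know whether the same bound holds for the set of all nearby stationary points. Third, it would be interesting to decide which dendrites occur, up to homeomorphism, in Theorem~\ref{tree}.

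\begin{thebibliography}{99}\small
\bibitem{af} A. Andreotti and T. Frankel, The Lefschetz theorem on hyperplane sections, Ann. of Math. 69 (1959), 713--717.
\bibitem{dl} D. Drusvyatskiy and A. S. Lewis, Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential, SIAM J. Optim. 23 (2013), 256--267.
\bibitem{fal} K. Falconer, Fractal Geometry, 2nd edition, Wiley, 2003.
\bibitem{gfr} H. Gfrerer, On second-order variational analysis of variational convexity of prox-regular functions, arXiv:2408.13795.
\bibitem{go} H. Gfrerer and J. V. Outrata, Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles, arXiv:2602.05684.
\bibitem{gr1} M. Gromov, Sign and geometric meaning of curvature, Rend. Sem. Mat. Fis. Milano 61 (1991), 9--123.
\bibitem{gr2} M. Gromov, Plateau--Stein manifolds, Cent. Eur. J. Math. 12 (2014), 923--951.
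\bibitem{gl} M. Gromov and H. B. Lawson, Positive scalar curvature and the Dirac operator on complete Riemannian manifolds, Publ. Math. IH\'ES 58 (1983), 83--196.
\bibitem{gt} A. Guerra and R. Tione, Constancy of the index for gradient mappings, arXiv:2506.03906.
\bibitem{hl} F. R. Harvey and H. B. Lawson, Dirichlet duality and the nonlinear Dirichlet problem, Comm. Pure Appl. Math. 62 (2009), 396--443.
\bibitem{hw} W. Hurewicz and H. Wallman, Dimension Theory, Princeton University Press, 1941.
\bibitem{gtd} P. D. Khanh, B. S. Mordukhovich, V. T. Phat, and L. D. Viet, Generalized twice differentiability and quadratic bundles in second-order variational analysis, arXiv:2501.02067.
\bibitem{kmpv} P. D. Khanh, B. S. Mordukhovich, V. T. Phat, and L. D. Viet, Characterizations of variational convexity and tilt stability via quadratic bundles, arXiv:2501.04629.
\bibitem{mil} J. Milnor, Morse Theory, Princeton University Press, 1963.
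\bibitem{nad} S. B. Nadler, Continuum Theory: An Introduction, Marcel Dekker, 1992.
\bibitem{om} W. Ouyang and A. Milzarek, From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials, arXiv:2611.17164.
\bibitem{phat} V. T. Phat and R. T. Rockafellar, Convexity characterizations of functions and sets via variational modulus of convexity, arXiv:2611.39392.
\bibitem{pr} R. A. Poliquin and R. T. Rockafellar, Generalized Hessian properties of regularized nonsmooth functions, SIAM J. Optim. 6 (1996), 1121--1137.
\bibitem{tilt} R. A. Poliquin and R. T. Rockafellar, Tilt stability of a local minimum, SIAM J. Optim. 8 (1998), 287--299.
\bibitem{roc} R. T. Rockafellar, Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality, Math. Program. 198 (2023), 159--194.
\bibitem{varprox} R. T. Rockafellar, Variational convexity and prox-regularity, preprint, 2024.
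\bibitem{roc24} R. T. Rockafellar, Derivative tests for prox-regularity and the modulus of convexity, preprint, 2024.
\bibitem{rw} R. T. Rockafellar and R. J-B Wets, Variational Analysis, Springer, 1998.
\bibitem{sv} V. \v Sver\'ak, New examples of quasiconvex functions, Arch. Rational Mech. Anal. 119 (1992), 293--300.
\end{thebibliography}

\end{document}
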